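\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Act}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\reg}{\mathbf{regret}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Proj}{Proj}

\title{Efficient Online Learning in Markov Decision Processes\\ with Adversarial Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an adversary chooses both the transitions and the losses of a uniformly mixing Markov decision process, $\sqrt T$ regret is attainable by enumerating all policies. In 2013, Abbasi-Yadkori, Bartlett and Szepesv\'ari asked for an efficient algorithm.

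We determine the best regret exponent attainable in polynomial time, by treating the law of the learner's state as a population to be controlled. With $n$ states, $A$ actions and mixing time $\tau$, our algorithm has regret $\tilde O((1+\tau)nA\,T^{\rho})$, where $\rho=\max\{\frac12,\,1-\frac{2}{\tau\ln(nA)}\}$. This exponent is optimal under the standard hardness hypothesis for noisy $k$-XOR. We also give a polynomial-time algorithm with regret $O((1+\tau)\sqrt{nAT})$ when the kernels stay within an inverse-polynomial distance of a fixed kernel. The distance does not depend on $T$, so the total perturbation may grow linearly.
\end{abstract}

\section{Introduction}

Markov decision processes (MDPs) model decisions with lasting effects, and their dynamics are often shaped by someone other than the learner. Consider a two-player stochastic game with kernel $P(x'\mid x,a,b)$. If the other player uses the policy $\pi'_t$ in round $t$, then the learner faces the kernel
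\[
P_t(x'\mid x,a)=\sum_b \pi'_t(b\mid x)\,P(x'\mid x,a,b),
\]
which may change arbitrarily in every round.

Abbasi-Yadkori et al.\ \cite{ABS13,ABKSS13} showed that such changes do not prevent learning. If the kernels mix uniformly and each is revealed after its round, their algorithm has regret of order $\sqrt{T\log|\Pi|}+\log|\Pi|$ against a finite policy class $\Pi$. It keeps a weight for every policy, however, and there are $A^n$ deterministic policies. The abstract of \cite{ABS13} ends as follows: ``Designing an efficient algorithm with small regret for the general case remains an open problem.''

\paragraph{An approach through population dynamics.}
Golowich, Hazan, Lu, Rohatgi and Sun \cite{GHLRS24} control a distribution while an adversary replaces part of it in each round. Their key idea is to describe a mixing policy by a stationary component $p$ and by its responses $M^{[1]},M^{[2]},\dots$ to recent disturbances. Mixing keeps this description short. At a fixed control strength the population is affine in it, so it can be learned by online convex optimization.

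We take the population to be the law of the learner's state, and the disturbance to be the kernel. The new obstacle is that \textbf{an adversarial kernel multiplies the population, whereas their disturbance is added to it}. Responses to successive disturbances interact, and the loss becomes a polynomial of unbounded degree in the policy.

We give each degree its own parameters. Mixing shrinks the contribution of degree $j$ by about $e^{-j/\tau}$, and we show that this contribution can be learned efficiently at a price of about $(nA)^{j/4}$. The competition between these two rates determines the answer.

\subsection{Our Results}

Regret is measured against all stationary policies, including randomized ones. We write
\begin{equation}\label{eq:params}
\lambda=e^{-1/\tau},\qquad \beta=\frac{1}{\tau\ln(nA)},\qquad \rho=\max\{1/2,\ 1-2\beta\},
\end{equation}
so that each round contracts distributions by the factor $\lambda=(nA)^{-\beta}$.

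\paragraph{The optimal exponent in polynomial time.}
Our main result consists of an algorithm and a matching lower bound.

\begin{theorem}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:lower}]
There is an algorithm that runs in time $\poly(n,A,T)$ and has regret $\tilde O((1+\tau)nA\,T^\rho)$. Under the noisy $k$-XOR hypothesis, for every fixed $\beta>0$, no polynomial-time algorithm has regret $\poly(n)\,T^{\rho'}$ with $\rho'<\rho$, even when $A=2$.
\end{theorem}

The upper bound is unconditional. Under the hypothesis, efficient $\tilde O(\poly(n,A)\sqrt T)$ regret is possible exactly when $\beta\ge1/4$. For any fixed mixing time, the question of \cite{ABS13} then has a negative answer: regret $\poly(n)\,T^{1-\delta}$ is impossible for every fixed $\delta>0$. Even so, for fixed $\tau$ and $\epsilon$, our algorithm reaches average regret $\epsilon$ in polynomially many rounds.

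\paragraph{Persistent small perturbations.}
Fast mixing is not needed if the adversary's influence in each round is limited.

\begin{theorem}[Informal version of Theorem~\ref{thm:small}]
Suppose that every transition distribution is within total variation distance $1/(4(1+\tau)n\sqrt A)$ of the corresponding one in a known mixing kernel. Then a polynomial-time algorithm has regret $O((1+\tau)\sqrt{nAT})$.
\end{theorem}

Under the same hypothesis, an inverse-polynomial radius is necessary for such a guarantee.

\subsection{Related work}

\paragraph{Online MDPs.}
For a fixed kernel, efficient $\sqrt T$ regret under uniform mixing is due to Even-Dar, Kakade and Mansour \cite{EKM09}. The efficient algorithms that we know of for changing kernels pay for the changes. The bounds of \cite{YM09} contain a term linear in $T$ that scales with the range of the kernels. In the episodic bandit setting, the bound of \cite{JLRCWL23} grows with the total corruption, and those of \cite{SLM26} grow exponentially with the number of adversarial steps per episode. Following a planned sequence of state-action laws is a standard method for a fixed kernel \cite{DGS14}. A related tracking approach for linear systems appears in \cite{Xu26}.

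\paragraph{Improper online learning.}
The parametrization in \cite{GHLRS24} extends the disturbance-action policies of \cite{ABHKS19}. Our first algorithm uses a Sherali--Adams relaxation \cite{SA90} with a semidefinite constraint. Semidefinite relaxations were used for online prediction in \cite{HKS12,Chr14,RS15}, and the log-determinant regularizer comes from online local learning \cite{Chr14,ACLR15}. Splitting a polynomial into two halves is familiar from the refutation of random constraints \cite{AOW15,BM16}. What we add is a coupling argument that transfers mixing to the relaxation, at every degree at once. Our second algorithm combines a perturbation series in the style of \cite{Sch68} with improper kernel learning as in \cite{SSS11}.

\paragraph{Computational lower bounds.}
Hardness is known for episodic problems with long horizons \cite{ABKSS13,BJY20,LWJ22}. Those results do not cover uniformly mixing processes, in which a path of length $d$ retains only a $\lambda^d$ fraction of its signal. We borrow from \cite{ABKSS13} the device of carrying a running parity in the state, and apply it to short parities. Random XOR instances were used to rule out improper learning in \cite{Dan16}.

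\section{Definitions and setup}

\paragraph{Notation.}
The state set $\X$ has $n\ge2$ elements, the action set $\Act$ has $A\ge2$ elements, and $m=nA$. We write $\Delta(S)$ for the distributions on $S$, viewed as row vectors, and $\TV$ for half the $\ell_1$ distance. A kernel is an $m\times n$ row-stochastic matrix. For $q\in\R^{\X\times\Act}$, its state marginal is $\nu(q)(x)=\sum_a q(x,a)$. Finally, $\kappa=1/(1-\lambda)\le1+\tau$.

\subsection{Adversarial MDPs}

\begin{definition}[Adversarial MDP]
An instance consists of an initial state $x_1$, kernels $P_1,\dots,P_T$, and losses $\ell_1,\dots,\ell_T\in[0,1]^{\X\times\Act}$, all fixed in advance. In round $t$ the learner sees $x_t$, plays $a_t$, pays $\ell_t(x_t,a_t)$, and moves to $x_{t+1}\sim P_t(\cdot\mid x_t,a_t)$. It then observes $P_t$ and $\ell_t$.
\end{definition}

The learner knows $T$ and $\tau$. Inputs are rational, and running times are also polynomial in their bit length.

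\subsection{Comparator class and mixing condition}

For a stationary policy $\pi:\X\to\Delta(\Act)$, let $P_t^\pi$ be the induced $n\times n$ matrix. Let $q_t^\pi$ be the law of the state-action pair in round $t$ when $\pi$ is followed from $x_1$. The regret is
\[
\reg=\E\sum_{t=1}^T\ell_t(x_t,a_t)-\min_\pi\sum_{t=1}^T\langle\ell_t,q^\pi_t\rangle .
\]

\begin{assumption}[Uniform mixing \cite{EKM09,ABS13}]\label{asm:mix}
For all $t$, all deterministic $\pi$ and all $\mu,\mu'\in\Delta(\X)$, we have $\TV(\mu P_t^\pi,\mu'P_t^\pi)\le\lambda\TV(\mu,\mu')$.
\end{assumption}

Taking point masses gives
\begin{equation}\label{eq:rows}
\TV\big(P_t(\cdot\mid x,a),P_t(\cdot\mid x',a')\big)\le\lambda\qquad\text{for all }x\ne x'\text{ and all }a,a'.
\end{equation}
The contraction coefficient of a stochastic matrix is the largest distance between two of its rows. By \eqref{eq:rows} and convexity, the assumption therefore extends to randomized policies.

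\section{Online Algorithms and Theoretical Guarantees}

\paragraph{Algorithm description.}
Before round $t$, each of our algorithms computes a \emph{plan} $q_t\in\Delta(\X\times\Act)$ from the past kernels and losses. It \emph{follows the plan} by playing $a$ with probability $q_t(x_t,a)/\nu(q_t)(x_t)$, or uniformly if the denominator is zero. The plan is a linear function of a learned parameter, which need not correspond to any policy or mixture of policies.

\paragraph{Parametrization of policies.}
Fix $H\ge1$, and put $K=2H$ and $D=4H$. A \emph{table} is a map $\sigma:\mathbb Z_K\times\X\to\Act$, whose arguments we call \emph{cells}. A particle following $\sigma$ plays $\sigma(s,x)$ in state $x$ at time $s$, with $s$ read modulo $K$, and moves according to $P_s$.

For $1\le h\le H$, start such a particle at $x_1$ at time $r=r(t,h)=\max\{1,t-2h+1\}$. Its state-action law at time $t$ is
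\begin{equation}\label{eq:window}
q_t^h(\sigma)(x,a)=\sum\ \prod_{s=r}^{t-1}P_s(y_{s+1}\mid y_s,u_s)\prod_{s=r}^{t}\one[\sigma(s,y_s)=u_s],
\end{equation}
where the sum is over paths $(y_s,u_s)_{s=r}^t$ with $y_r=x_1$ and $(y_t,u_t)=(x,a)$.

For an assignment $\alpha$ of actions to some cells, let $\one_\alpha(\sigma)$ indicate that $\sigma$ agrees with $\alpha$. Let $\F$ be the span of the functions $\one_\alpha$ involving at most $D$ cells. Let $V_h$ be the span of the functions
\[
\prod_{j=1}^{h}\one[\sigma(s+j,y_j)=u_j],\qquad s\in\mathbb Z_K,\quad y_j\in\X,\quad u_j\in\Act .
\]
Then $\dim V_h\le N_h:=Km^h$. Summing over the last action shows that $1\in V_1\subseteq\dots\subseteq V_H$.

\begin{definition}[Parameter set]
Let $\Theta$ be the set of linear functionals $\theta:\F\to\R$ such that $\theta(1)=1$, $\theta(\one_\alpha)\ge0$ for every $\alpha$ on at most $D$ cells, and $\theta(f^2)\ge0$ for every $f\in V_H$.
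\end{definition}

The set $\Theta$ is convex and compact. It contains the expectation under any distribution on tables, and we write $\theta^{\rm unif}$ for the uniform one. The plan $q_t(\theta)$ is obtained by applying $\theta$ to each coordinate of $q_t^H$. By \eqref{eq:window}, it is a distribution, is linear in $\theta$, and involves only kernels revealed before round $t$.

\paragraph{Loss functions and regularizer.}
The proxy loss is $g_t(\theta)=\langle\ell_t,q_t(\theta)\rangle$. Let $\chi_h$ be a column vector listing an orthonormal basis of $V_h$ under the uniform distribution, and let $S_h(\theta)=\theta(\chi_h\chi_h^\top)$. This matrix is positive semidefinite for $\theta\in\Theta$. Put $b_1=1$ and $b_h=\lambda^{2h-3}$ for $h\ge2$, and define
\[
\Lambda=\sum_{h=1}^H b_h\sqrt{N_h},\qquad
R(\theta)=-4\Lambda\sum_{h=1}^H\frac{b_h}{\sqrt{N_h}}\ln\det\big(I+S_h(\theta)\big).
\]

\begin{algorithm}[h]
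\caption{Population control for adversarial transitions}\label{alg:main}
\begin{algorithmic}[1]
\Require Horizon $T$, mixing time $\tau$, memory parameter $H$.
\State Set $\eta=\Lambda\sqrt{2/(\kappa T)}$.
\For{$t=1,\dots,T$}
\State Choose $\theta_t\in\Theta$ minimizing $\Phi_t(\theta):=\eta\sum_{s<t}g_s(\theta)+R(\theta)$.
\State Follow the plan $q_t(\theta_t)$, and observe $P_t$ and $\ell_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Main guarantee.}
The bounds below are stated for exact iterates. Finite precision adds $O(\kappa)$, as explained in the proofs.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm:mix}, Algorithm~\ref{alg:main} runs in time $\poly(m^H,T)$ and satisfies
\begin{equation}\label{eq:main}
\reg\le6\Lambda\sqrt{\kappa T}+2\kappa\lambda^{2H-1}T .
\end{equation}
With $H=\lfloor\log_mT\rfloor+2$, it runs in time $\poly(m,T)$ and has $\reg\le11\,\kappa\,m\,H^{3/2}\,T^\rho$, where $\rho$ is given by \eqref{eq:params}.
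\end{theorem}

The proof is in Appendix~\ref{app:main}. For fixed $\tau$ and $\epsilon\in(0,1)$, one can instead take $H=\lceil\frac12+\frac\tau2\ln(4\kappa/\epsilon)\rceil$. Then \eqref{eq:main} gives average regret at most $\epsilon$ after $O_{\tau,\epsilon}(m^H)$ rounds.

\paragraph{Small perturbations.}
Our second algorithm expands around a nominal kernel $P_0$. Its parameters stand for products of the stationary law $p$ and the responses $M^{[i]}$ under $P_0$. There are infinitely many such products, but the required inner products obey a short recursion. Appendix~\ref{app:small} gives the algorithm and the proof.

\begin{theorem}\label{thm:small}
Suppose that $P_1,\dots,P_T$ and a known kernel $P_0$ satisfy Assumption~\ref{asm:mix}, and that
\[
\max_{t,x,a}\TV\big(P_t(\cdot\mid x,a),P_0(\cdot\mid x,a)\big)\le\gamma:=\frac1{4\kappa n\sqrt A}.
\]
Then an algorithm running in time $\poly(m,T)$ has $\reg\le3\kappa\sqrt{mT}+2\kappa$.
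\end{theorem}

\paragraph{Lower bound.}
A \emph{noisy $k$-XOR sample} for a secret $\zeta\in\{0,1\}^v$ consists of $k$ distinct uniformly random indices $i_1,\dots,i_k$ and the label $\zeta_{i_1}\oplus\dots\oplus\zeta_{i_k}\oplus e$. Here $e$ is an independent bit that equals $1$ with probability $1/4$.

\begin{hypothesis}[Noisy $k$-XOR]\label{hyp}
Let $k\ge4$ be even and let $\zeta$ be uniform. No randomized $\poly(v)$-time algorithm distinguishes $v^{k/2-1}$ independent samples from samples with uniformly random labels, with advantage at least $1/2$ for all large $v$.
\end{hypothesis}

Assumptions of this kind, also called sparse learning parity with noise, go back to \cite{Ale03}. The threshold $v^{k/2}$ is supported by statistical-query and sum-of-squares lower bounds \cite{FPV15,KMOW17}.

\begin{theorem}\label{thm:lower}
Consider arbitrary randomized, history-dependent learners that run in time $\poly(n,T)$ on instances with $A=2$.
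\begin{enumerate}
\item[(a)] Assume Hypothesis~\ref{hyp}. Fix $\beta,c>0$ and $\rho'<\max\{1/2,1-2\beta\}$. No such learner has regret at most $n^cT^{\rho'}$ on all instances satisfying Assumption~\ref{asm:mix} with $\lambda=m^{-\beta}$. This remains true if every row of every $P_t$ is within total variation distance $m^{-\beta}$ of one known distribution.
\item[(b)] Fix $\tau,c,\delta>0$. Suppose such a learner has regret at most $n^cT^{1-\delta}$ on all instances with mixing time $\tau$. Then Hypothesis~\ref{hyp} is false. Moreover, ordinary $d$-dimensional parities with noise rate $1/4$ can then be distinguished from random labels in time $2^{O(\sqrt d)}$.
\end{enumerate}
\end{theorem}

For comparison, the fastest algorithm we know of for the last problem takes time $2^{O(d/\log d)}$ \cite{BKW03}. The proof of Theorem~\ref{thm:lower} is in Appendix~\ref{app:lower}.

\appendix

\section{Additional preliminaries}

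Both upper bounds use the following lemma. It bounds the cost of following plans that obey the dynamics only approximately.

\begin{lemma}[Following plans]\label{lem:follow}
Let $q_1,\dots,q_T$ be plans determined by the instance, and let $d_t=\TV(q_tP_t,\nu(q_{t+1}))$. Let $e_1$ be the total variation distance between $\nu(q_1)$ and the point mass at $x_1$. A learner following the plans satisfies
\[
\E\sum_{t=1}^T\ell_t(x_t,a_t)\le\sum_{t=1}^T\langle\ell_t,q_t\rangle+\kappa\Big(e_1+\sum_{t<T}d_t\Big).
\]
\end{lemma}

\begin{proof}
Let $\pi_t$ be the policy played in round $t$, let $\mu_t$ be the law of $x_t$, and let $e_t=\TV(\mu_t,\nu(q_t))$. We have $\mu_{t+1}=\mu_tP_t^{\pi_t}$ and $q_tP_t=\nu(q_t)P_t^{\pi_t}$. Hence $e_{t+1}\le\lambda e_t+d_t$, which gives $\sum_te_t\le\kappa(e_1+\sum_{t<T}d_t)$. The expected loss in round $t$ is at most $\langle\ell_t,q_t\rangle+e_t$.
\end{proof}

In particular, an error of $1/T$ in each plan changes the bound by $O(\kappa)$.

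Next, we show that a parameter $\theta\in\Theta$ behaves like a random table as long as few cells are read. The \emph{$\theta$-oracle} answers up to $D$ queries. It answers a repeated query as before. If its answers so far form the assignment $\alpha$, it answers a new cell $c$ with the action $a$ with probability $\theta(\one_{\alpha\cup\{c\mapsto a\}})/\theta(\one_\alpha)$. These numbers are nonnegative and sum to one.

\begin{lemma}[Local simulation]\label{lem:oracle}
Suppose a randomized procedure reads at most $D$ cells of $\sigma$, possibly adaptively, and has a bounded output with mean $f(\sigma)$. Then $f\in\F$, and the mean output against the $\theta$-oracle is $\theta(f)$.

Likewise, suppose it reads at most $D$ cells from each of two tables and has mean output $F(\sigma,\sigma')$. Then its mean output against independent oracles for $\theta$ and $\theta'$ is $(\theta\otimes\theta')(F)$.
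\end{lemma}

\begin{proof}
It suffices to prove the second statement. Fix the internal randomness, so that the procedure is a decision tree. A leaf with answers $\alpha,\alpha'$ contributes its output times $\one_\alpha(\sigma)\one_{\alpha'}(\sigma')$ to $F$. Against the oracles, the conditional probabilities telescope, and this leaf is reached with probability $\theta(\one_\alpha)\theta'(\one_{\alpha'})$. Sum over the leaves and average over the internal randomness.
\end{proof}

We will apply this lemma to \emph{coupled particles}, which read their actions from the same table at each time. If they occupy the same state, they read the same cell and move together. Otherwise their next states are drawn from a maximal coupling. By \eqref{eq:rows},
\begin{equation}\label{eq:couple}
\Pr[\text{the particles are apart after $j$ coupled transitions}]\le\lambda^j .
\end{equation}
This only requires that repeated queries receive equal answers. It therefore holds against oracles, even conditionally on their earlier answers.

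\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Overview.}
The regret is the sum of three terms:
\[
\boxed{\text{Regret on the proxy losses}}+\boxed{\text{Approximation error}}+\boxed{\text{Mismatch error}}
\]
The first is bounded in Lemma~\ref{lem:ftrl}, the second in Lemma~\ref{lem:approx}, and the third by Lemmas~\ref{lem:follow} and~\ref{lem:flow}. The main step is Lemma~\ref{lem:convex}, which shows that $R$ is strongly convex with respect to every plan the adversary can induce.

\subsection{Strong convexity of the regularizer}

For a linear functional $\xi$ on $\F$, define the seminorm
\[
\|\xi\|=\max_{t\le T}\ \max_{\phi\in[0,1]^{\X\times\Act}}\big|\xi(\langle\phi,q_t^H\rangle)\big| .
\]
For $\theta,\theta'\in\Theta$ we have $\|\theta-\theta'\|=\max_t\TV(q_t(\theta),q_t(\theta'))$, so each $g_t$ is $1$-Lipschitz. The seminorm depends on the instance and is used only in the analysis.

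\begin{lemma}\label{lem:convex}
For every $\theta\in\Theta$ and every $\xi$, we have $-4\Lambda^2\le R(\theta)\le0$ and $\nabla^2R(\theta)[\xi,\xi]\ge\|\xi\|^2$.
\end{lemma}

\begin{proof}
\emph{Range.} Relabel the actions separately in each cell. Such relabelings preserve $V_h$ and the uniform distribution, and they act transitively on tables. The function $\chi_h^\top\chi_h$ does not depend on the choice of orthonormal basis, so it is constant. Its mean is $\dim V_h$. Thus $\tr S_h(\theta)=\dim V_h\le N_h$, and $0\le\ln\det(I+S_h(\theta))\le N_h$. This proves the first claim.

\emph{Decomposition by degree.} Fix $t$ and $\phi$. With $q_t^0=0$, write
\[
\langle\phi,q_t^H\rangle=\sum_{h=1}^Hf_h,\qquad f_h=\langle\phi,q_t^h-q_t^{h-1}\rangle .
\]
Define $F_h(\sigma,\sigma')$ in the same way as $f_h$, except that the particles follow $\sigma$ at times $s\le t-h$ and $\sigma'$ at times $s>t-h$. Then $F_h(\sigma,\sigma)=f_h(\sigma)$.

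Each monomial in \eqref{eq:window} now splits into two factors, each covering at most $h$ consecutive times. Hence there is a matrix $C_h$ with
\[
F_h(\sigma,\sigma')=\chi_h(\sigma)^\top C_h\,\chi_h(\sigma').
\]

\emph{Mixing bounds each term.} We claim that for all $\theta',\theta''\in\Theta$,
\begin{equation}\label{eq:square}
\tr\big(C_h^\top S_h(\theta')\,C_h\,S_h(\theta'')\big)=(\theta'\otimes\theta'')(F_h^2)\le b_h^2 .
\end{equation}
The equality follows by expanding $F_h^2$.

For the inequality with $h\ge2$, run the particles started at times $r(t,h)$ and $r(t,h-1)$, coupling them once both exist. Output the difference of their values of $\phi$ at time $t$. The output lies in $[-1,1]$ and has mean $F_h(\sigma,\sigma')$. If the starting times agree, it is zero. Otherwise there are $2h-3$ coupled transitions, so by \eqref{eq:couple} it is nonzero with probability at most $b_h$. For $h=1$, run the single particle and output its value of $\phi$. The same statements then hold with $b_1=1$.

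Now run this procedure twice on the same pair of tables, with fresh internal randomness, and multiply the outputs. The mean is $F_h^2$, and at most $4h\le D$ cells of each table are read. Against oracles, \eqref{eq:couple} applies to the first run, and to the second run conditionally on the first. So the product is nonzero with probability at most $b_h^2$. Lemma~\ref{lem:oracle} gives \eqref{eq:square}.

\emph{Curvature.} Let $G=I+S_h(\theta)=S_h(\theta^{\rm unif})+S_h(\theta)$. Four applications of \eqref{eq:square} give
\[
\|G^{1/2}C_hG^{1/2}\|_F^2=\tr(C_h^\top GC_hG)\le4b_h^2 .
\]
The second derivative of $-\ln\det(I+S_h(\cdot))$ at $\theta$ in the direction $\xi$ is $Q_h=\|G^{-1/2}S_h(\xi)G^{-1/2}\|_F^2$. Since $\xi(f_h)=\langle C_h,S_h(\xi)\rangle$, the Cauchy--Schwarz inequality yields $|\xi(f_h)|\le2b_h\sqrt{Q_h}$. Applying it once more,
\[
\Big|\sum_h\xi(f_h)\Big|^2\le4\Big(\sum_hb_h\sqrt{N_h}\Big)\Big(\sum_h\frac{b_hQ_h}{\sqrt{N_h}}\Big)=\nabla^2R(\theta)[\xi,\xi].
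\]
Maximizing over $t$ and $\phi$ completes the proof.
\end{proof}

The next lemma is the usual analysis of following the regularized leader. We include it because $\|\cdot\|$ is only a seminorm.

\begin{lemma}\label{lem:ftrl}
The iterates satisfy $\|\theta_t-\theta_{t+1}\|\le\eta$. For every $\theta\in\Theta$, they also satisfy
\[
\sum_{t=1}^T\big(g_t(\theta_t)-g_t(\theta)\big)\le4\Lambda^2/\eta+\eta T.
\]
\end{lemma}

\begin{proof}
Optimality and Lemma~\ref{lem:convex} give
\begin{equation}\label{eq:opt}
\Phi_t(\theta)\ge\Phi_t(\theta_t)+\tfrac12\|\theta-\theta_t\|^2\qquad(\theta\in\Theta).
\end{equation}
Apply this to $\Phi_t$ at $\theta_{t+1}$ and to $\Phi_{t+1}$ at $\theta_t$, and add. We get
\[
\|\theta_t-\theta_{t+1}\|^2\le\eta\big(g_t(\theta_t)-g_t(\theta_{t+1})\big)\le\eta\|\theta_t-\theta_{t+1}\|,
\]
which proves the first claim.

Next, $\Phi_{t+1}(\theta_{t+1})\ge\Phi_t(\theta_t)+\eta g_t(\theta_{t+1})$. Summing gives $\eta\sum_tg_t(\theta_{t+1})\le\Phi_{T+1}(\theta)-R(\theta_1)$. The second claim follows from the range of $R$ and from $g_t(\theta_t)\le g_t(\theta_{t+1})+\eta$.
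\end{proof}

\subsection{Approximation of stationary policies}

\begin{lemma}\label{lem:approx}
For every stationary policy $\pi$ there is $\theta^\pi\in\Theta$ with $\TV(q_t(\theta^\pi),q_t^\pi)\le\lambda^{K-1}$ for all $t$.
\end{lemma}

\begin{proof}
Let $\theta^\pi$ be the expectation over a table with independent entries $\sigma(s,x)\sim\pi(\cdot\mid x)$. The times $r(t,H),\dots,t$ are distinct modulo $K$, so a particle never reads a cell twice. Thus $q_t(\theta^\pi)$ is the law obtained by following $\pi$ from $x_1$, starting at time $r(t,H)$. If $r(t,H)=1$, this equals $q_t^\pi$. Otherwise the two laws have undergone the same last $K-1$ transitions, each of which contracts by $\lambda$.
\end{proof}

\subsection{Bounding the mismatch error}

Every parameter nearly obeys the dynamics, including those that come from no distribution on tables.

\begin{lemma}\label{lem:flow}
For every $\theta\in\Theta$ and $t<T$, we have $\TV\big(q_t(\theta)P_t,\nu(q_{t+1}(\theta))\big)\le\lambda^{K-1}$.
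\end{lemma}

\begin{proof}
If $r(t,H)=r(t+1,H)$, the two distributions are equal. Otherwise start particles from $x_1$ at these two times, couple them, and record their states at time $t+1$. This reads at most $2K=D$ cells and involves $K-1$ coupled transitions.

For a table $\sigma$, the two recorded states have laws $q_t^H(\sigma)P_t$ and $\nu(q_{t+1}^H(\sigma))$. By Lemma~\ref{lem:oracle}, their laws against the $\theta$-oracle are the two distributions in the statement. The bound follows from \eqref{eq:couple}.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:follow} to the plans $q_t(\theta_t)$. Here $e_1=0$, and Lemmas~\ref{lem:ftrl} and~\ref{lem:flow} give $d_t\le\lambda^{K-1}+\eta$. Combining this with Lemma~\ref{lem:ftrl} at $\theta^\pi$ and Lemma~\ref{lem:approx}, we obtain
\[
\reg\le\frac{4\Lambda^2}{\eta}+(1+\kappa)(\eta+\lambda^{K-1})T\le\frac{4\Lambda^2}\eta+2\kappa\eta T+2\kappa\lambda^{K-1}T .
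\]
The choice of $\eta$ gives \eqref{eq:main}.

Now let $H=\lfloor\log_mT\rfloor+2$. Since $2H-1\ge2\log_mT$, we have $\lambda^{2H-1}T\le T^{1-2\beta}\le T^\rho$. For $2\le h\le H$ we have $m^{h-2}\le T$, and hence
\[
b_hm^{h/2}=\lambda m\cdot m^{(h-2)(1/2-2\beta)}\le m\,T^{\rho-1/2}.
\]
The final bound also holds for $h=1$. Therefore $\Lambda\le\sqrt2\,H^{3/2}m\,T^{\rho-1/2}$, and the stated regret bound follows.

It remains to bound the running time. Since $D=2K\le Kn$ and $m\ge4$, the number of assignments on at most $D$ cells is
\[
\sum_{j\le D}\binom{Kn}{j}A^j\le(em/2)^D\le m^{6H}.
\]
The indicators that avoid one fixed action form a basis of $\F$. In this basis, the constraints, the plans and the objective can be evaluated in time $\poly(m^H,T)$.

The point $\theta^{\rm unif}$ is interior to $\Theta$ within the hyperplane $\theta(1)=1$, because $\theta^{\rm unif}(\one_\alpha)\ge A^{-D}$ and $S_H(\theta^{\rm unif})=I$. The ellipsoid method \cite{GLS88} therefore minimizes $\Phi_t$ over $\Theta$ to accuracy $1/(2T^2)$ in time $\poly(m^H,T)$. By \eqref{eq:opt}, this determines each plan to within $1/T$, which suffices by Lemma~\ref{lem:follow}. For the stated choice of $H$ we have $m^H\le m^2T$.
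\end{proof}

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

Write $E_t=P_t-P_0$. A difference of two distributions at total variation distance $\epsilon$ has squared Euclidean norm at most $2\epsilon^2$. Hence $\|E_t\|_F^2\le2m\gamma^2$.

\subsection{Parametrization and algorithm}

A \emph{letter} is a triple $(i,z,x)$ with an integer lag $i\ge0$, a pair $z\in\X\times\Act$ and a state $x\in\X$. A \emph{word} is a finite sequence of letters. Put $c=2\sqrt{n\kappa}$, and define features indexed by words:
\[
\psi_t(\emptyset)=1,\qquad\psi_t\big((i,z,x)\,\omega\big)=c\,\lambda^{i/2}E_{t-1-i}(z,x)\,\psi_{t-1-i}(\omega),
\]
where the right side is zero if $t-1-i<1$. Each $\psi_t$ has finite support and is known before round $t$. The definition gives
\begin{equation}\label{eq:gram}
\langle\psi_t,\psi_s\rangle=1+c^2\sum_{i=0}^{\min(t,s)-2}\lambda^i\,\langle E_{t-1-i},E_{s-1-i}\rangle\,\langle\psi_{t-1-i},\psi_{s-1-i}\rangle .
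\end{equation}
Since $c^2\kappa\cdot2m\gamma^2=1/2$, induction shows that $\|\psi_t\|_2^2\le2$.

A parameter $W$ assigns a row vector $W(\omega)\in\R^m$ to each word, with $\|W\|_2^2=\sum_\omega\|W(\omega)\|_2^2<\infty$. In this appendix, set
\[
q_t(W)=\sum_\omega\psi_t(\omega)W(\omega),\qquad g_t(W)=\langle\ell_t,q_t(W)\rangle .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lip}
\|q_t(W)-q_t(W')\|_1\le\sqrt{2m}\,\|W-W'\|_2 .
\end{equation}

We impose the dynamics as they are revealed. Define the closed convex sets
\begin{align*}
\mathcal C_1&=\{W:q_1(W)\in\Delta(\X\times\Act)\},\\
\mathcal C_{t+1}&=\{W:q_{t+1}(W)\in\Delta(\X\times\Act),\ \nu(q_{t+1}(W))=q_t(W)P_t\}.
\end{align*}
The algorithm follows the plans $q_t(W_t)$, where
\[
W_1=\Proj_{\mathcal C_1}(0),\qquad W_{t+1}=\Proj_{\mathcal C_{t+1}}(W_t-\eta\nabla g_t),\qquad\eta=\frac{2}{3\kappa\sqrt{mT}} .
\]

\subsection{Representation of stationary policies}

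\begin{lemma}\label{lem:rep}
For every stationary $\pi$ there is $W^\pi\in\bigcap_t\mathcal C_t$ with $\|W^\pi\|_2^2\le2$ and $\TV(q_t(W^\pi),q_t^\pi)\le\lambda^{t-1}$.
\end{lemma}

\begin{proof}
Let $B$ be the $n\times m$ matrix that sends a state law to the corresponding state-action law under $\pi$. Let $p=pP_0B$ be the stationary state-action law under $P_0$. Define the responses
\[
M^{[i]}=B(P_0B)^i-\one p,
\]
where $\one$ is the all-ones column. Each row of $M^{[i]}$ is a difference of distributions at distance at most $\lambda^i$, so $\|M^{[i]}\|_F^2\le2n\lambda^{2i}$.

Let $\tilde q_1=p$ and $\tilde q_{t+1}=\tilde q_tP_tB$. Mixing gives $\TV(\tilde q_t,q_t^\pi)\le\lambda^{t-1}$. We also have $\tilde q_{t+1}-p=(\tilde q_t-p)P_0B+\tilde q_tE_tB$. Unrolling this identity and using $E_s\one=0$ yields
\begin{equation}\label{eq:series}
\tilde q_t=p+\sum_{i=0}^{t-2}\tilde q_{t-1-i}\,E_{t-1-i}\,M^{[i]} .
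\end{equation}

Now define
\[
W^\pi(\emptyset)=p,\qquad W^\pi\big((i,z,x)\,\omega\big)=c^{-1}\lambda^{-i/2}\,W^\pi(\omega)_z\,M^{[i]}(x,\cdot).
\]
Increasing the word length by one multiplies the total squared norm by
\[
c^{-2}\sum_{i\ge0}\lambda^{-i}\|M^{[i]}\|_F^2\le2n\kappa/c^2=1/2 .
\]
Since $\|p\|_2\le1$, we get $\|W^\pi\|_2^2\le2$. Substituting the definitions shows that $q_t(W^\pi)$ satisfies the recursion \eqref{eq:series}. Thus $q_t(W^\pi)=\tilde q_t$ for all $t$, which also gives $W^\pi\in\mathcal C_t$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $\delta_t=\|W_{t+1}-W_t\|_2$. Since $W^\pi\in\mathcal C_{t+1}$, the optimality condition for the projection gives
\[
2\eta\big(g_t(W_{t+1})-g_t(W^\pi)\big)\le\|W_t-W^\pi\|_2^2-\|W_{t+1}-W^\pi\|_2^2-\delta_t^2 .
\]
Moreover $\|W_1-W^\pi\|_2^2\le\|W^\pi\|_2^2\le2$. By \eqref{eq:lip}, we have $g_t(W_t)\le g_t(W_{t+1})+\sqrt{2m}\,\delta_t$.

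Since $W_{t+1}\in\mathcal C_{t+1}$, the quantities in Lemma~\ref{lem:follow} satisfy
\[
e_1\le1,\qquad d_t=\tfrac12\big\|(q_t(W_t)-q_t(W_{t+1}))P_t\big\|_1\le\tfrac12\sqrt{2m}\,\delta_t .
\]
The approximation error in Lemma~\ref{lem:rep} sums to at most $\kappa$. Using $1+\kappa/2\le3\kappa/2$, we conclude that
\[
\reg\le2\kappa+\frac1\eta+\sum_{t=1}^T\Big(\frac{3\kappa}2\sqrt{2m}\,\delta_t-\frac{\delta_t^2}{2\eta}\Big)\le2\kappa+\frac1\eta+\frac94\eta\kappa^2mT=2\kappa+3\kappa\sqrt{mT}.
\]

For the running time, note that $\nabla g_t=\psi_t\otimes\ell_t$. The projection onto $\mathcal C_{t+1}$ moves its argument only within $\mathrm{span}\{\psi_t,\psi_{t+1}\}\otimes\R^m$. Thus $W_t=\sum_{s\le t}\psi_s\otimes w_s$ can be stored as $t$ vectors $w_s\in\R^m$.

Each projection is a convex quadratic program in $2m$ variables, whose coefficients are computed from \eqref{eq:gram} by dynamic programming. Projections are nonexpansive, so numerical errors accumulate at most additively. Inverse-polynomial accuracy, followed by rounding each plan to a distribution, therefore gives every plan to within $1/T$.
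\end{proof}

\section{Proof of Lower Bounds}\label{app:lower}

We turn each labelled sample into a block of rounds in which the learner must guess the label. The secret defines a stationary policy that guesses well. With random labels, no learner can do so.

\subsection{The construction}

Take $J$ samples $(i_1,\dots,i_k,y)\in[v]^k\times\{0,1\}$ and a rational $\lambda_0\in(0,1)$. Let
\[
\X=\{\bot\}\cup([v]\times\{0,1\}),\qquad\Act=\{0,1\},\qquad x_1=\bot,\qquad T=(k+1)J .
\]
Each sample occupies one block, with rounds numbered $0,\dots,k$. In every round, the next state is $\bot$ with probability $1-\lambda_0$. With the remaining probability it is chosen as follows.
\begin{itemize}
\item In round $0$, every state moves to $(i_1,0)$.
\item In round $r$ with $1\le r<k$, the state $(i,b)$ moves under action $a$ to $(i_{r+1},b\oplus a)$, and $\bot$ stays at $\bot$.
\item In round $k$, every state moves to $\bot$.
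\end{itemize}
Losses vanish except in round $k$. There the loss is $1/2$ at $\bot$, and is $\one[b\oplus a\ne y]$ at $(i,b)$ under action $a$.

Every row puts mass at least $1-\lambda_0$ on $\bot$. So Assumption~\ref{asm:mix} holds for every $\lambda\ge\lambda_0$, and every row is within $\lambda_0$ of the point mass at $\bot$.

\begin{lemma}\label{lem:reduce}
Suppose a learner has regret at most $\lambda_0^kJ/16$ on all these instances, and $J$ exceeds an absolute constant. Then $O(\lambda_0^{-2k})$ runs of the learner distinguish the following cases with advantage at least $1/2$, whatever the distribution of the indices:
\begin{enumerate}
\item[(i)] the labels are uniform bits, independent of each other and of the indices;
\item[(ii)] for some $\zeta\in\{0,1\}^v$, each label is $\zeta_{i_1}\oplus\dots\oplus\zeta_{i_k}$, flipped independently with probability $1/4$.
\end{enumerate}
\end{lemma}

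\begin{proof}
Fix the samples. The state in round $k$ of a block differs from $\bot$ with probability $\lambda_0^k$, whatever the learner does. Its expected loss in block $j$ is therefore $\frac12-\frac12\lambda_0^kZ_j$, where $Z_j\in[-1,1]$ is the mean of $(-1)^{b\oplus a\oplus y_j}$ conditional on that event. Put $Z=\sum_jZ_j$.

The label $y_j$ is revealed only after the last action of block $j$. Thus $Z_j$ equals $(-1)^{y_j}$ times a function of the indices and the earlier labels. In case (i), the $Z_j$ are martingale differences, so $\E Z^2\le J$. Hence $Z\le J/12$ with probability $1-O(1/J)$.

In case (ii), consider the stationary policy that plays $\zeta_i$ at $(i,b)$. Its value of $Z_j$ is $-1$ if the label was flipped and $+1$ otherwise. By Chebyshev's inequality, these values sum to at least $11J/24$ with probability $1-O(1/J)$. The regret bound then forces the learner to have $Z\ge11J/24-J/8=J/3$.

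The total loss in one run lies in $[0,J]$. Averaging $O(\lambda_0^{-2k})$ independent runs on the same instance therefore estimates $Z$ to within $J/12$, with probability at least $0.99$. We report case (ii) if the estimate exceeds $J/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of part (a)]
If $\rho'<1/2$, fix $n$ and let every transition lead to $x_1$. This is prediction with two experts, where regret $\Omega(\sqrt T)$ is unavoidable \cite{CL06}.

Suppose instead that $1/2\le\rho'<1-2\beta$. Increasing $\beta$ slightly shrinks the class of instances, so we may assume that $\beta$ is rational. Apply the construction to $J=v^{k/2-1}$ samples, with $n=2v+1$ and $\lambda_0=1/\lceil(2n)^\beta\rceil$. For fixed $k$,
\[
\frac{\lambda_0^kJ}{n^cT^{\rho'}}=\Theta\Big(v^{\frac k2(1-2\beta-\rho')-(1-\rho')-c}\Big).
\]
Choose an even $k\ge4$ for which the exponent is positive. Then Lemma~\ref{lem:reduce} applies for all large $v$. The resulting distinguisher runs in time $\poly(v)$, contradicting Hypothesis~\ref{hyp}.
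\end{proof}

\begin{proof}[Proof of part (b)]
We may assume $\delta\le1/2$. Take a rational $\beta\in(0,\delta/2)$. For large $v$, the instances in part (a) have $\lambda_0\le e^{-1/\tau}$. The same argument with $\rho'=1-\delta$ then refutes Hypothesis~\ref{hyp}.

For the second claim, consider samples $(u,\langle u,w\rangle\oplus e)$ with $u$ uniform in $\mathbb F_2^d$ and a secret $w$. Let $k=\lceil\sqrt d\,\rceil$. Pad with zeros, and split $u$ and $w$ into $k$ blocks $u_r,w_r\in\mathbb F_2^k$.

Use the $v=k2^k$ indices $(r,z)\in[k]\times\mathbb F_2^k$, and map $u$ to the tuple with $i_r=(r,u_r)$. Setting $\zeta_{(r,z)}=\langle z,w_r\rangle$ gives $\zeta_{i_1}\oplus\dots\oplus\zeta_{i_k}=\langle u,w\rangle$. So noisy parities fall under case (ii) of Lemma~\ref{lem:reduce}, and random labels fall under case (i).

Fix a positive rational $\lambda_0\le e^{-1/\tau}$, and take $J=2^{Ck}$. For a large enough integer $C=C(\tau,c,\delta)$, we have $n^cT^{1-\delta}\le\lambda_0^kJ/16$. The lemma gives a distinguisher that runs in time $2^{O(k)}=2^{O(\sqrt d)}$.
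\end{proof}

\section{Discussion}

The lower bounds beyond $\sqrt T$ are conditional, and our algorithms use the full-information feedback of \cite{ABS13}. We have not optimized the polynomial factors in the regret or the running time.

One quantitative gap remains. Fix $\tau$ and $A$, and consider the largest perturbation radius that permits regret $\poly(n)\sqrt T$ in polynomial time. It is $\Omega(1/n)$ by Theorem~\ref{thm:small}, and at most $n^{-1/4+o(1)}$ under Hypothesis~\ref{hyp}. We do not know its exact exponent.

\end{document}
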